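\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{note}[theorem]{Note}

\newcommand{\U}{\mathbf{U}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\can}{\operatorname{can}}

\title[Partial diffusion in open-ended evolution]{Algorithmic Networks:\\ partial diffusion can outrun complete diffusion\\ in open-ended evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article studies how fast a network of randomly mutating programs can accumulate algorithmic information. We iterate the Busy Beaver imitation game of Abrah\~ao, Wehmuth, and Ziviani. In every generation, each of $N$ nodes applies a random program to its organism, an oracle discards non-halting computations, and each node imitates the fittest organism it hears about, with random tie-breaking. Let $T$ be the number of generations needed to reach the Busy Beaver fitness $BB(n)$. Our results hold with high probability, for $N\le n$ and for every machine that is universal by adjunction. No network has $T$ below $(1-o(1))\,n/\lg(N+1)$. For $\lg N\ge(\lg n)^{1/3}\lg\lg n$, we construct a static small-diameter network that attains this limit with one communication round per generation. If the fittest organism is instead diffused to all nodes in every generation, then at least $n2^{c\sqrt{\lg n}}$ mutations are needed in total, and for $\lg N\ge\sqrt{\lg n}$ we have $T=n^{1+\Theta(1/\lg N)}$ up to polylogarithmic factors. Hence, when also $\lg N=o(\sqrt{\lg n})$, our network beats both an isolated node and complete diffusion by a factor superpolynomial in $N$.
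\end{abstract}

\maketitle

\section{Introduction}

The general question behind this work is whether a network of computable systems can create information that its parts could not create with the same resources, and which topologies do this best. Abrah\~ao, Wehmuth, and Ziviani \cite{AWZ} introduced algorithmic networks to make this question precise. In their Busy Beaver imitation game, $N$ random programs are run once, and then every node copies its fittest neighbor. They give a lower bound of order $\lg N$ for the emergent complexity of a node, under conditions that ensure a wide diffusion of the best output.

That game has a single round of invention, so the network only distributes what one of its nodes has found alone. One machine that tries $N$ programs in turn finds the same thing. Among the directions proposed in \cite{AWZ} are synergy, in which the whole solves a problem better than the sum of its parts, and the relevance of topology for open-ended evolution. Both call for a game in which nodes build on what they have copied.

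We therefore let invention and imitation alternate (Section~\ref{secModel}). With one node, the result is Chaitin's model of cumulative evolution \cite{Chaitin}. Let $T(n)$ be the number of generations needed to reach fitness $BB(n)$. For $N\le n$, in the model of Section~\ref{secModel}, we prove that the following hold with high probability.

First, no network gains more than about $\lg(N+1)$ bits per generation: $T(n)\ge(1-o(1))\,n/\lg(N+1)$ (Theorem~\ref{thmLimit}).

Second, \emph{complete diffusion}, in which everyone copies the fittest organism in every generation, has a cost. For $\lg N\ge\sqrt{\lg n}$ it takes $n^{1+\Theta(1/\lg N)}$ generations, up to polylogarithmic factors. With the best choice of $N$, it uses $n2^{\Theta(\sqrt{\lg n})}$ mutations in total (Theorem~\ref{thmComplete}).

Third, and this is our main result, \emph{partial diffusion} can attain the limit. Whenever $\lg N\ge(\lg n)^{1/3}\lg\lg n$, there is a static network with at most $N$ nodes and diameter $o(\lg N)$ on which one communication round per generation gives
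\[
T(n)=(1+o(1))\,\frac{n}{\lg N}
\]
(Theorem~\ref{thmPartial}). Thus the $\lg N$ bits of the one-round game can be earned again in almost every generation. If in addition $\lg N=o(\sqrt{\lg n})$, then neither an isolated node nor the same network under complete diffusion can match this, even with $N^k$ times as many generations, for any fixed $k$ (Corollary~\ref{corSynergy}).

Section~\ref{secTools} develops the common tools. Sections~\ref{secComplete} and~\ref{secPartial} treat complete and partial diffusion. Section~\ref{secRelated} discusses related work, and Section~\ref{secConclusion} concludes.

\section{The Iterated Busy Beaver Imitation Game}\label{secModel}

\subsection{Discussion on the model}

We keep the ingredients of \cite{AWZ}. A program $p$ is drawn with probability $2^{-|p|}$, fitness is the integer computed, an oracle removes non-halting computations, and nodes synchronously imitate the fittest. The new feature is that the input of each random program is the organism that the node currently holds, as in \cite{Chaitin}.

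We measure progress on the Busy Beaver scale. An integer that is at least $BB(n)$ has complexity at least $n-\bO(1)$ and decides the halting problem for programs of length $n-\bO(1)$. Unlike complexity alone, this cannot be achieved by appending coin flips to an output.

\subsection{Definitions on programs and networks}

\begin{definition}
Let $\U(p,x)$ be a machine whose domain is prefix-free in $p$ for each input $x$. We assume that it is \emph{universal by adjunction} (cf.\ \cite{BL}): from an index of any such machine $M$, one can compute a string $\sigma$ with $\U(\sigma p,x)\simeq M(p,x)$ for all $p,x$. We write $\U(p)$ when the input is empty, and identify strings with natural numbers. Let $A(y)=\min\{|p|:\U(p)=y\}$ and $BB(n)=\max\{\U(p):|p|\le n\}$.
\end{definition}

\begin{definition}
An \emph{organism} is a string $x$ such that $\U(x)$ halts. Its \emph{fitness} is $F(x)=\U(x)$. A \emph{proposal} for $x$ is an infinite tape of fair coin flips. If the tape has a prefix $p$ such that $\U(p,x)$ is an organism, this organism is the \emph{offspring}.
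\end{definition}

\begin{definition}\label{defGame}
There are $N$ nodes, which all start with the same fixed organism. A \emph{generation} has two phases.
\begin{enumerate}[label=(\Roman*)]
\item Each node draws an independent proposal. It replaces its organism by the offspring, if there is one and it is strictly fitter.
\item Each node adopts the fittest organism among the nodes that it \emph{hears}, which include itself. Ties are broken by a uniformly random order of the nodes, drawn anew in each generation and common to all.
\end{enumerate}
On a static or time-varying graph, a node hears those nodes that can reach it within the communication rounds allotted to the generation. We have \emph{complete diffusion} if every node hears every node. Let $T(n)$ be the first generation after which some node has fitness at least $BB(n)$.
\end{definition}

\begin{notation}
We write $\lg$ for $\log_2$, and $|S|$ for the Lebesgue measure of a set of reals. The positive constants $c,C$ and those in $\bO(\cdot)$ depend only on $\U$ and the initial organism. \emph{With high probability} means with probability tending to $1$ as $n\to\infty$, uniformly over the stated range of $N$. We always take $n$ large.
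\end{notation}

\section{Archives and Erasures}\label{secTools}

\subsection{Discussion on the scale of a mutation}

Following Chaitin \cite{Chaitin}, we view a fitness as a lower approximation to the halting probability $\Omega$. A mutation tries to move the approximation to the right. If it moves too far it never halts, and if it moves too little it gains almost nothing. So an organism evolves quickly if it knows the scale of its own distance to $\Omega$.

Selection cannot see this knowledge. By universality, every mutation has two variants of comparable probability. One stores the size of the move in the offspring, and the other randomizes the move and stores nothing. The first variant drives our upper bounds on $T(n)$, and the second drives the lower bound for complete diffusion.

\subsection{Definitions on positions and costs}

\begin{definition}
Fix computable rationals $0=\Omega_0<\Omega_1<\cdots$ converging to the halting probability $\Omega$ of $\U$, with $\Omega_{s+1}-\Omega_s\le1/(s+1)$. The \emph{position} of an organism is $\pi(x)=\Omega_{F(x)}$. A real $r<\Omega$ has \emph{gap} $\Omega-r$ and \emph{level} $\ell(r)=-\lg(\Omega-r)$. The gap and level of an organism are those of its position.
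\end{definition}

We use three standard facts. The first two rest on the Martin-L\"of randomness of $\Omega$ \cite{DH,LV}.
\begin{enumerate}[label=(F\arabic*)]
\item $\ell(\Omega_{BB(n)})=n\pm\bO(\lg n)$. Indeed, an $n$-bit program can wait for $\Omega_s$ to pass $n-\bO(\lg n)$ given bits of $\Omega$, and the bits of $\Omega$ are incompressible.
\item Let $f_i\ge0$ be uniformly lower semicomputable functions on $[0,1]$, and let $c_i>0$ be uniformly computable. Then $f_i(\Omega)=\bO(2^{A(i)}c_i)$ for all $i$ with $\int f_i\le c_i$. This is the integral test $\sum_i2^{-A(i)}f_i/c_i$, with each $f_i$ cut off before its integral exceeds $2c_i$.
\item The union of the open intervals in which a measurable set $S$ has density greater than $\eta$ has measure at most $2|S|/\eta$.
\end{enumerate}
By (F1), it suffices to prove our theorems for the time needed to reach level $n$.

Fix a computable family of organisms $\langle s,s'\rangle$ of fitness $s$, from whose text $s'$ can be read. For $0<r<\Omega$, let $s(r)=\min\{s:\Omega_s\ge r\}$ and $\can(r)=\langle s(r),s(r)\rangle$. Let $\gamma_0,\gamma_1,\dots$ be a computable prefix code with $|\gamma_g|\le2\lg(g+1)+1$.

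\begin{definition}\label{defCost}
We assign a \emph{cost} to each proposal for $x$. A proposal of finite cost $s$ has \emph{reach} $b=\Omega_s$ and \emph{step} $d=b-\pi(x)$. Let $\sigma$ be the prefix of the machine that carries out (b) and (c) below. By the recursion theorem, this machine may use $\sigma$.
\begin{enumerate}[label=(\alph*)]
\item Suppose the tape does not begin with $\sigma$ and has offspring $y=\U(p,x)$. Its cost is one more than the maximum of $|p|$, $F(x)$, $F(y)$, and the running times of $\U(p,x)$ and $\U(y)$.
\item A tape $\sigma0\xi$ is \emph{archiving}. If the tape $\xi$ has finite cost $s$, then the offspring is $\langle s,F(x)\rangle$, called an \emph{archive}, and the cost is $s$.
\item A tape $\sigma1\gamma_g\,p\,\xi$ is \emph{erasing}. Here $p$ is a halting mutation program of finite cost, with reach $b$ and step $d$. Put $r=b+2^{-g}d\cdot0.\xi$. If $r<\Omega$, then the offspring is $\can(r)$ and the cost is $s(r)$.
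\end{enumerate}
All other tapes have no offspring and infinite cost. Let $\delta=2^{-|\sigma|-1}$.
\end{definition}

\begin{note}
In (c), the machine compares $r$ with $\Omega_1,\Omega_2,\dots$ in turn, reading only the bits that it needs. We ignore null sets of tapes, such as those with $r=\Omega_s$. A cost exceeds the parent's fitness and is at least the offspring's fitness. Given $x$, $s$, and the tape, one can decide whether the cost is at most $s$, because the recursion in (b) and (c) is almost surely finite.
\end{note}

\begin{definition}
We \emph{rank} the proposals of a generation by decreasing finite cost, with infinite costs last and ties broken by the order in Definition~\ref{defGame}. The first is the \emph{top} proposal. An archive $x$ that was born by a step $d$ has \emph{slack}
\[
e(x)=\lg\frac{\Omega-\pi(x)}{d}.
\]
Note that $d$ can be computed from $x$.
\end{definition}

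\subsection{Lemmas}

\begin{lemma}\label{lemGuess}
Suppose that a fixed randomized algorithm, on an input $i$ that specifies $n$ and $\Lambda$, enumerates at most $\Lambda$ positions. The probability that one of them has level at least $n$ is $\bO(2^{A(i)}\Lambda2^{-n})$.
\end{lemma}

\begin{proof}
Apply (F2) to the probability $f_i(a)$ that some enumerated position is at distance less than $2^{1-n}$ from $a$.
\end{proof}

\begin{lemma}\label{lemArchive}
Condition on the past, the tie-breaking order, and all costs in a generation. Then the proposals are archiving independently, each with probability $\delta$. In phase (II), an archive born in this generation is preferred to the offspring of every lower-ranked proposal, and to every organism whose position is below its reach.
\end{lemma}

\begin{proof}
The tapes $\sigma0\xi$ and $\xi$ have the same cost, so being archiving is independent of the cost. The fitness of an archive equals its cost, and no offspring is fitter than its cost.
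\end{proof}

\begin{lemma}\label{lemErase}
Under complete diffusion, let all nodes hold $x$, and admit only proposals of finite cost and step less than $\theta\le\infty$. Let $\mathcal E$ be an event, determined by the costs, on which some proposal is admitted. Let $b$ and $d$ be the reach and step of the highest-ranked admitted proposal. Let $g\le g_0$ be determined by $b$, and suppose that on $\mathcal E$ every $r\in(b,b+2^{-g}d)$ satisfies $r<\Omega$ and $\Omega_{s(r)}-\pi(x)<\theta$.

Then prefixing that proposal with $\sigma1\gamma_g$ is an injection on $\mathcal E$ that multiplies probabilities by at least $\delta/(2(g_0+1)^2)$. After this switch the generation ends with $\can(r)$, where $r$ is uniform in $(b,b+2^{-g}d)$ given the original costs.
\end{lemma}

\begin{proof}
After the switch, the altered proposal has strictly the largest admitted cost. It can therefore be identified and the switch undone. Its offspring has fitness equal to this cost, so it wins. The prefix multiplies probabilities by $\delta2^{-|\gamma_g|}$. Finally, $r$ is determined by the bits that the original proposal did not read.
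\end{proof}

\begin{lemma}\label{lemZoom}
There is an integer constant $C_0$ with the following property. Let $L\ge2$, $w\le2^L$, and $q=\lfloor\lg w-C_0\lg L\rfloor\ge1$. Let $x$ have gap $G$. Except with probability $3\exp(-5L)$, any $w$ independent proposals for $x$ include:
\begin{enumerate}[label=(\arabic*)]
\item one of step at least $2^{-2^L}$, if $x$ has level less than $2^L$;
\item one of step at least $2^{-1-2^{-q}e}G$, if $x$ is an archive with slack $0<e\le2^L$;
\item one whose reach has gap at most $2^{-q}G$, if $x$ is an archive with slack $|e|\le L^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given a positive rational $\rho<G$, a mutation can output $\can(\pi(x)+\rho)$. For (1), take $\rho=2^{-2^L}$. For (2) and (3), let $d$ be the step stored in $x$. For (2), take $\rho=2^jd$, where $j$ is the largest integer below $e$ with at most $q+1$ significant binary digits. For (3), take the largest multiple of $2^{\lfloor e\rfloor-q}d$ below $G$. In each case $q+\bO(\lg L)$ self-delimiting bits specify $\rho$ given $x$. So each kind of proposal has probability at least $5L/w$ when $C_0$ is large.
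\end{proof}

\begin{note}\label{noteRun}
Consider consecutive generations, starting below level $2^L$, in which the top proposal is archiving. Suppose that the proposals of Lemma~\ref{lemZoom} are made for a fittest organism in the first generation, and for the latest top archive in each later one. The top proposal reaches at least as far as these proposals, and its parent is no fitter than theirs. Hence its step is at least as large, and its archive is a fittest organism. The first top archive has slack at most $2^L$, and a slack $e>0$ is followed by one of at most $1+2^{-q}e$. Thus a top archive of slack at most $3$ appears within $\lceil L/q\rceil+1$ generations.
\end{note}

\subsection{Theorem}

\begin{theorem}[A speed limit for all networks]\label{thmLimit}
On any static or time-varying network with at most $N\le n$ nodes, with high probability,
\[
T(n)\ge\frac{n-\bO(\lg n)}{\lg(N+1)}.
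\]
\end{theorem}

\begin{proof}
In each generation, the ancestor of an organism either stays unchanged or is mutated by one of $N$ tapes. From the tapes of $t\le n$ generations, we can thus enumerate at most $(N+1)^t$ positions that include all those that occur. By Lemma~\ref{lemGuess}, level $n$ is reached in $t$ generations with probability at most $n^{\bO(1)}(N+1)^t2^{-n}$.
\end{proof}

\section{The Cost of Complete Diffusion}\label{secComplete}

Under complete diffusion, one erasing winner deprives the whole population of its scale. We show that recovery is slow. The scale has to be located in many stages, and each stage risks a new erasure. The proof must allow for arbitrary information stored in the text of an organism or in the digits of its position.

\subsection{Definitions}

Let $n$ be a power of two and $N\le n$. Put
\[
B=2^{\lceil4(\lg N+\sqrt{\lg n})\rceil},\qquad h=\min\{j:B^{j+1}\ge2n\},\qquad H=2^{\lfloor c_0h\rfloor},
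\]
where $c_0\le1/100$ is a small positive rational. In the lemmas of this section we assume $h\ge4/c_0$. Since $h\le\lg B$, we then have
\begin{equation}\label{eqParam}
N\le B^{1/4},\qquad16\le H\le B^{1/100},\qquad B\le n^{1/100}.
\end{equation}
Let $s_0=2^{B^{h+1}}$ and $X=(\Omega_{s_0},\Omega)$. For $r\in X$, the position of $\can(r)$ exceeds $r$ by at most $1/s_0$.

\begin{definition}
For $0\le i\le h$, the \emph{windows} of depth $i$ are the intervals
\[
\big[2^{-(j+1)B^{h+1-i}},\,2^{-jB^{h+1-i}}\big),\qquad0\le j<B^i.
\]
Each window of depth $i<h$ is the union of $B$ \emph{children} of depth $i+1$. Windows of depth $h$ are \emph{leaves}. Every window $I$ has $\min I\ge1/s_0$.
\end{definition}

\begin{definition}
The \emph{$I$-process} is the game with complete diffusion in which only proposals of step less than $\min I$ are admitted. Let $\tau_I$ be its first generation in which some proposal has its step in $I$. With $z=1-1/H$ and the process started at $\can(r)$, put
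\[
u_I(r)=1-\E z^{\tau_I}\ge1/H\qquad(r\in X).
\]
\end{definition}

If $J$ is a child of $I$, the two processes agree before generation $\tau_I$. Hence $\tau_J\ge\tau_I$ and $u_J\ge u_I$.

\subsection{Lemmas}

\begin{lemma}\label{lemGrowth}
Let $I$ be a window that is not a leaf, and let $y\le1/2$. Suppose that $u_I(r)\ge y$, and that $\{u_I<y\}$ has density at most $1/(2H^2+4)$ in every interval with left endpoint $r$. Then $u_J(r)\ge(1+\delta/32)y$ for all but at most $16NH^2$ children $J$ of $I$.
\end{lemma}

\begin{proof}
List the children as $I_1,\dots,I_B$ in increasing order, and put $I_0=\emptyset$. Let $S_k$ be the event that some proposal in the first $H^2$ generations of the $I$-process has its step in $I_{k-1}\cup I_k$. Then $\sum_k\Pb(S_k)\le2NH^2$. So it suffices to treat $J=I_k$ with $\Pb(S_k)\le1/8$.

Let $\nu$ be the first generation of the $I$-process with a step in $I_1\cup\dots\cup I_k$. The $I$-process and the $J$-process agree before $\nu$, and $\tau_I\le\nu\le\tau_J$. Put $v=1-\E z^\nu\ge y$ and $\mathcal E=\{\nu\le H^2$ and no step of generation $\nu$ lies in $I_{k-1}\cup I_k\}$. Then
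\begin{equation}\label{eqGrowth}
u_J(r)=v+\E[z^\nu-z^{\tau_J}],\qquad\E[z^\nu;\mathcal E]\ge1-v-z^{H^2}-\tfrac18\ge\tfrac34-v.
\end{equation}
On $\mathcal E$, let $b$ and $d$ be the reach and step of the highest-ranked proposal that the $J$-process admits in generation $\nu$. We have $\min I\le d$ and $3d<\min J$. Split $\mathcal E$ into $\mathcal E_1$, where $b+d>\Omega$, and the remainder $\mathcal E_2$.

On $\mathcal E_1$, the gap is less than $2d$, so no step in $J$ is ever possible. Thus $\E[z^\nu-z^{\tau_J}]\ge\E[z^\nu;\mathcal E_1]$.

On $\mathcal E_2$, apply Lemma~\ref{lemErase} in generation $\nu$, with $g=0$ and $\theta=\min J$. The switched step lies in $(d,3d]$, so $\nu$ is unchanged and $\tau_J>\nu$. The process restarts from $\can(r')$, with $r'$ uniform in $(b,b+d)$. The initial rounding and each earlier generation moved the position by at most $d$. Hence $(b,b+d)\subseteq(r,r+(H^2+2)d)$. By the density hypothesis, $u_J(r')\ge u_I(r')\ge y$ on at least half of $(b,b+d)$. The Markov property now gives
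\[
\E[z^\nu-z^{\tau_J}]\ge\frac\delta2\cdot\frac y2\,\E[z^\nu;\mathcal E_2].
\]
Averaging the two estimates and using \eqref{eqGrowth}, we get $u_J(r)\ge v+\frac{\delta y}8(\frac34-v)$. This expression increases with $v$, and at $v=y$ it is at least $(1+\delta/32)y$.
\end{proof}

For a leaf $I$, let $\Phi_I=\{r\in X:u_I(r)<1/2\}$. Put $\theta_k=2^{-k-2}/H$. We call an integer $0\le k<n$ \emph{safe} if:
\begin{enumerate}[label=(\roman*)]
\item $\Omega-2^{-k}\in X$;
\item a single leaf $I(k)$ contains $[\theta_{k+1},2^{-k}]$;
\item $|\Phi_{I(k)}\cap(\Omega-2^{-k},\Omega)|\le2^{-k}/(32H)$.
\end{enumerate}

\begin{lemma}\label{lemSafe}
At most $n/\sqrt B$ integers $0\le k<n$ are unsafe.
\end{lemma}

\begin{proof}
Let $y_j=(1+\delta/32)^j/H$, and let $j^*$ be the first index with $y_{j^*}>1/2$. For small $c_0$ we have $j^*\le h/2$. Let $\beta(i,j)$ be the average of $|\{u_I<y_j\}|$ over the windows of depth $i$. Then $\beta(i,0)=0$ and $\beta(0,j)\le1$.

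Suppose that $u_J(r)<y_j$ for a child $J$ of $I$, where $1\le j\le j^*$. Then also $u_I(r)<y_j$. Moreover, either $r$ violates the hypotheses of Lemma~\ref{lemGrowth} for $y_{j-1}$, or $J$ is one of the exceptional children for $r$. By (F3), the points of the first kind have measure at most $5H^2|\{u_I<y_{j-1}\}|$. Hence
\[
\beta(i+1,j)\le\kappa\,\beta(i,j-1)+\varepsilon\,\beta(i,j),\qquad\kappa=5H^2,\quad\varepsilon=16NH^2/B.
\]
Induction gives $\beta(i,j)\le2^i\kappa^j\varepsilon^{i-j}$. By \eqref{eqParam},
\[
\beta(h,j^*)\le(4\kappa\varepsilon)^{h/2}\le B^{-h/4}\le n^{-1/8}.
\]

The sets $\Phi_I$ are effectively open, up to the points $\Omega_s$, uniformly in $n,N,I$. To see this, simulate a generation of the $I$-process by waiting for some $\Omega_s\ge\pi(x)+\min I$, which decides the admitted proposals. If the wait never ends, no later step lies in $I$. So $\Pb(\tau_I\le t)$ is lower semicomputable, and so is $\E z^{\tau_I}=(1-z)\sum_tz^t\,\Pb(\tau_I\le t)$.

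Summing over the $k$ that satisfy (ii), define the lower semicomputable function
\[
f(a)=\sum_k2^k\,|\Phi_{I(k)}\cap(a-2^{-k},a)|.
\]
Each leaf occurs at most $B$ times, so $\int f\le B^{h+1}n^{-1/8}\le2Bn^{7/8}$. Since $n$ is a power of two, $2^{A(n,N)}=\bO(N^2\lg^2n)$. By (F2) and \eqref{eqParam}, condition (iii) fails for at most $32Hf(\Omega)\le n^{0.9}$ of these $k$. Condition (ii) fails for $\bO(n\lg H/B)$ values of $k$. Condition (i) fails for $\bO(\lg n)$ values, by (F1) and $A(s_0)=\bO(\lg n)$.
\end{proof}

We now divide the actual game into \emph{epochs}. Suppose that an epoch starts at an organism whose level has integer part $k$. A \emph{leap} is a generation with a proposal of finite cost and step at least $\theta_k$. The epoch ends with its first leap or with its $H$-th generation, whichever comes first. It is \emph{long} if it has more than $H/4$ generations.

\begin{lemma}\label{lemEpochs}
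Let $Q$ be the number of epochs that start below level $n$ and within the first $nH/\lg^9n$ generations. Then $\E Q=\bO(n/\lg^3n)$.
\end{lemma}

\begin{proof}
Let $g_0=\lg^3n$. Let $Y_i$ indicate that epoch $i$ raises the integer part of the level by at least $g_0$, or ends at level at least $n$. Let $Z_i$ indicate that epoch $i$ or $i+1$ is long, or that epoch $i$ multiplies the gap by at most $1-1/(4H)$ and ends at a level whose integer part is unsafe. We claim that, at the start of an epoch below level $n$,
\begin{equation}\label{eqScore}
\E[Y_i+g_0^2Z_i\mid\text{past}]\ge c.
\end{equation}
An epoch without a leap is long. At a leap, let the top proposal have reach $b$ and step $d$, and let $k'=\lfloor\ell(b)\rfloor$. Note that $d\ge\theta_k$ is at least a fraction $1/(4H)$ of the gap. There are three cases.

If $k'\ge\min(k+g_0,n)$, then $Y_i=1$ whenever the top proposal is archiving. This has conditional probability $\delta$, by Lemma~\ref{lemArchive}.

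If $k'<\min(k+g_0,n)$ and $k'$ is unsafe, then in the same way $Z_i=1$ with conditional probability at least $\delta$.

Otherwise $k'<k+g_0$ is safe. Apply Lemma~\ref{lemErase} with $\theta=\infty$ and the least $g\ge0$ such that $2^{-g}d\le(\Omega-b)/4$. Here $g\le g_0+2$, and the switched generation is still a leap. The landing interval lies in $(\Omega-2^{-k'},\Omega)$ and has length at least $2^{-k'}/(16H)$. So at least half of it avoids $\Phi_{I(k')}$. For such a landing point $r$, the level of $\can(r)$ has integer part $k'$ or $k'+1$, and all later steps are less than $2^{-k'}$. The game therefore agrees with the $I(k')$-process before $\tau=\tau_{I(k')}$, and the next epoch has no leap before $\tau$. Since
\[
\tfrac12\le u_{I(k')}(r)\le\Pb(\tau>H/4)+1-z^{H/4}\le\Pb(\tau>H/4)+\tfrac14,
\]
the next epoch is long with probability at least $1/4$. Thus $\Pb(Z_i=1\mid\text{past})$ is at least $c/g_0^2$ times the probability of this third case. This proves \eqref{eqScore}.

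Now $\sum_{i\le Q}Y_i\le n/g_0+1$. At most $4H+1$ epochs can shrink the gap as described and end at levels with the same integer part. So Lemma~\ref{lemSafe} gives
\[
\sum_{i\le Q}Z_i\le8n/g_0^3+\bO(1)+(4H+1)n/\sqrt B=\bO(n/g_0^3).
\]
The event $i\le Q$ is determined at the start of epoch $i$. Summing \eqref{eqScore} gives $\E Q=\bO(n/g_0)$.
\end{proof}

\subsection{Theorem}

\begin{theorem}[The speed of complete diffusion]\label{thmComplete}
Under complete diffusion with $1\le N\le n$ nodes, with high probability,
\[
T(n)\ge\frac n{\lg^{10}n}\,2^{\,c\lg n/(\lg N+\sqrt{\lg n})}.
\]
If also $\lg N\ge\sqrt{\lg n}$, then $T(n)\le n\,2^{\,C\lg n/\lg N}$ with high probability. In particular, the total number $N\,T(n)$ of mutations is at least $n2^{c'\sqrt{\lg n}}$ for every $N\le n$, and at most $n2^{C'\sqrt{\lg n}}$ for $N=\lceil2^{\sqrt{\lg n}}\rceil$, where $c',C'>0$ are constants.
\end{theorem}

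\begin{proof}
For the lower bound, round the target level down to a power of two. If $h<4/c_0$, the exponential factor is bounded and Theorem~\ref{thmLimit} suffices. Otherwise, Lemma~\ref{lemEpochs} gives $Q\le n/\lg^2n$ with high probability. So it suffices to show that level $n$ is unlikely to be reached in $n/\lg^2n$ epochs.

An epoch can be simulated from the random tapes and orders, given three numbers: $k$, its length, and the node whose offspring wins its last generation (if any). Indeed, in the earlier generations the proposals of finite cost are exactly those of step less than $\theta_k$. These can be found, because $H\theta_k$ is less than the initial gap. Trying all such data, we enumerate at most $(nH(N+1)+1)^{n/\lg^2n}=2^{o(n)}$ positions. Lemma~\ref{lemGuess} applies. Hence the time to reach level $n$ exceeds $nH/\lg^9n$ with high probability.

For the upper bound, use Lemma~\ref{lemZoom} with $w=N$ and $L=\lceil\lg n\rceil+1$. With high probability, its conclusion holds in each of the first $n^2$ generations. Divide time into blocks of $m=\lceil L/q\rceil+1=\bO(\lg n/\lg N)$ generations. Independently, each block has only archiving top proposals with probability $\delta^m$. By Note~\ref{noteRun}, such a block has a winner of slack at most $3$, and this raises the level by at least $\lg(9/8)$. So $\bO(n\delta^{-m})$ blocks suffice with high probability.

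For the last assertion, consider separately $\lg N\le\sqrt{\lg n}$ and $\lg N\ge\sqrt{\lg n}$.
\end{proof}

\section{Optimal Speed from Partial Diffusion}\label{secPartial}

We now build a network in which an archive survives even when it is not the fittest organism. Large cells give it enough copies to gain almost $\lg N$ levels per generation. Large girth lets its descendants stay out of the way of fitter organisms for $K$ generations. We will see that this is almost always long enough to overtake them.

\subsection{Definitions}

Assume that $(\lg n)^{1/3}\lg\lg n\le\lg N\le\lg n$, and put
\[
L=\lceil\lg n\rceil+1,\qquad K=\lfloor\lg N/\lceil\lg L\rceil^2\rfloor,\qquad R=10L/\delta.
\]
Erd\H os and Sachs \cite{ES} proved that, for $\Delta,g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ on at most $\Delta^g$ vertices. Take such a graph with $\Delta=L^3$ and $g=2K+3$, and add edges as long as the girth stays above $2K+2$. The resulting graph $\Gamma$ has diameter at most $2K+1$ and $N^{o(1)}$ vertices. We choose it computably from $(L,N)$.

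\begin{definition}\label{defNet}
The network $\mathfrak N(n,N)$ has a \emph{cell} of $w$ nodes for each ordered pair $(v,v')$ of adjacent vertices of $\Gamma$. Here $w$ is as large as possible with at most $N$ nodes in total. We call $v$ the \emph{tail} and $v'$ the \emph{head} of the cell and of its proposals. The \emph{group} $v$ is the union of the cells with tail $v$. Every node of the cell $(v,v')$ has an edge to every node of the groups $v$ and $v'$. There is one communication round per generation.
\end{definition}

The network has diameter $D\le2K+2$. All nodes of a group hear the same nodes, so they hold the same organism. With $q$ as in Lemma~\ref{lemZoom}, we have
\begin{equation}\label{eqKq}
q=(1-o(1))\lg N,\qquad K\to\infty,\qquad L/q+\lg L=o(Kq).
\end{equation}

\begin{definition}
Let $\pi_t$ be the largest position held after generation $t$. The \emph{frontier} $\varphi_t\ge\pi_t$ is the maximum of $\pi_0$ and all reaches up to generation $t$. The \emph{lag} is $\ell(\varphi_t)-\ell(\pi_t)$. Let $b_t$ be the $R$-th largest reach of generation $t$, or $0$ if there is none. The \emph{lead} is
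\[
\lambda_t=\ell(\varphi_t)-\ell(\max(b_t,\varphi_{t-1})).
\]
Generation $t$ is a \emph{record} if $\varphi_t>\varphi_{t-1}$. It is a \emph{major record} if $\ell(\varphi_t)\ge\ell(\varphi_{t-1})+1$, and a \emph{renewal} if $\ell(b_t)\ge\ell(\varphi_{t-1})+1$.
\end{definition}

\subsection{Lemmas}

\begin{lemma}\label{lemLeads}
With high probability, $\ell(\varphi_t)-\ell(\varphi_{t-1})\le10L$ for all $t\le2^L$, and at most $2^{L-Kq/10}$ values $t\le2^L$ satisfy $\lambda_t+\dots+\lambda_{t+K-1}>Kq/2$.
\end{lemma}

\begin{proof}
For $a\in(\pi_0,1)$, consider the game in which only proposals of reach less than $a$ count, and levels are measured by $-\lg(a-r)$. First let $a$ be uniformly random.

Condition on all tapes and orders, and on which proposals counted before generation $t$. Then $a$ is uniform in an interval $(\varphi_{t-1},a')$, and the reaches of generation $t$ are determined. Let $r_1\le r_2\le\cdots$ be those in this interval, and put $r_i=\varphi_{t-1}$ for $i\le0$. If $r_i$ is the last one below $a$, then $\lambda_t>y>0$ implies
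\[
a-r_i<\frac{r_i-r_{i-R+1}}{2^y-1}.
\]
The numerators sum to at most $R(a'-\varphi_{t-1})$. So $\lambda_t>y$ has conditional probability at most $R/(2^y-1)$. The same argument with $N+1$ in place of $R$ bounds the increase of $\ell(\varphi_t)$. Thus the first assertion fails with probability at most $2^L(N+1)/(2^{10L}-1)\le N^{-7}$.

For the second assertion, note that $\lambda_t$ depends on $a$ itself, and not only on which proposals have counted so far. We therefore compare it with a quantity that does not. Let $\Delta_t$ be the length of the interval in which $a$ is uniform after generation $t$. Put $\zeta_t=\varphi_t-\max(b_t,\varphi_{t-1})$ and $\lambda'_t=\lg(1+\zeta_t/\Delta_t)$. The preceding count shows that $\lambda'_t>y$ also has conditional probability at most $R/(2^y-1)$. So the conditional mean of $2^{\lambda'_t/2}$ is at most $3\sqrt R\le R$. Moreover,
\[
\lambda_t\le\lambda'_t+\mu_t,\qquad\mu_t=\lg\frac{\Delta_t}{a-\varphi_t}.
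\]
We need to use this inequality only when $\lambda_t>0$, and more precisely we have
\begin{equation}\label{eqTelescope}
2^{\lambda_t}=1+\frac{\zeta_t}{a-\varphi_t},\qquad\lambda_t\le\lg\frac{a-\varphi_{t-1}}{a-\varphi_t}.
\end{equation}
Fix a run of $K$ generations, ending at $t'$. Put $\lambda''_t=\lg(1+\zeta_t/(a-\varphi_t))-\lambda'_t\ge0$. This is the integral of $dx/(x\ln2)$ over $[a-\varphi_t,\,a-\varphi_t+\zeta_t]$, minus the same integral over $[\Delta_t,\Delta_t+\zeta_t]$. Hence $\lambda''_t$ is at most the integral over
\[
J_t=[a-\varphi_t,\ \min(a-\varphi_t+\zeta_t,\Delta_t)].
\]
We bound the sum of these integrals by backward induction. Let $V_j$ be the supremum, over all conditionings at the start of a run of $j$ generations, of the conditional mean of
\[
2^{(\lambda_1+\dots+\lambda_j)/4}\Big(\frac{\Delta_0}{a-\varphi_0}\Big)^{1/2},
\]
where the generations are renumbered from $1$. Then $V_0=2$. Since $a-\varphi_0\ge a-\varphi_1+\zeta_1$, the identity in \eqref{eqTelescope} gives
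\[
2^{\lambda_1/4}\Big(\frac{\Delta_0}{a-\varphi_0}\Big)^{1/2}
\le\Big(\frac{\Delta_1}{a-\varphi_1}\Big)^{1/4}2^{\lambda'_1/4}\Big(\frac{\Delta_0}{a-\varphi_0}\Big)^{1/2}.
\]
Write $x=a-\varphi_1\le\Delta_1$ and $p=\varphi_1-\varphi_0\ge\zeta_1$. The function $x^{1/4}(x+\zeta_1)^{1/4}(x+p)^{-1/2}$ is nondecreasing in $x$. Evaluating it at $x=\Delta_1$ yields the sharper bound
\[
2^{\lambda_1/4}\Big(\frac{\Delta_0}{a-\varphi_0}\Big)^{1/2}
\le\Big(\frac{\Delta_1}{a-\varphi_1}\Big)^{1/2}\cdot2^{\lambda'_1/4}\Big(\frac{\Delta_0}{\Delta_1+p}\Big)^{1/2}.
\]
The last two factors are determined after the first generation. Since $\Delta_1+p\ge a-\varphi_0$, H\"older's inequality with exponents $3$ and $3/2$ bounds their mean by $(\E2^{3\lambda'_1/4})^{1/3}\,4^{2/3}=\bO(R^{1/4})\le R$. So $V_j\le RV_{j-1}$, and $\E2^{(\lambda_t+\dots+\lambda_{t+K-1})/4}\le2R^K$. By Markov's inequality, the second assertion fails with probability at most $2R^K2^{-Kq/8+Kq/10}\le N^{-7}$.

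It remains to pass from a random $a$ to $\Omega$. Let $V$ be the set of $a\in(\pi_0,\Omega)$, other than the points $\Omega_s$, for which the conclusion fails with probability greater than $1/N$. Then $|V|\le2N^{-6}$. For $a\in(\Omega_s,\Omega_{s+1})$ the game is computable from $s$, and failure is given by strict inequalities. So $V$ is effectively open, uniformly in $(L,N)$. Let $V^*$ be the union of the rational open intervals in which $V$ has density greater than $1/2$. It is effectively open, and $|V^*|\le8N^{-6}$ by (F3).

Any failure in the actual game persists for all $a<\Omega$ close enough to $\Omega$. If the actual failure probability exceeded $1/N$, Fatou's lemma would put almost all of a left neighborhood of $\Omega$ in $V$. Then $\Omega\in V^*$. This contradicts (F2), since $2^{A(L,N)}=\bO(L^2N^2)$.
\end{proof}

Given a family of balls in $\Gamma$, let $Z$ be its union, and let $Z^+$ be the union after all radii are increased by one. Rank the proposals whose tails are outside $Z$. We call one of them \emph{clear} if its head is outside $Z^+$ and is neither the head nor the tail of a higher-ranked one.

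\begin{lemma}\label{lemClear}
Before a generation, fix at most $2RK$ balls of radius less than $K$ that do not cover $\Gamma$. Except with probability $\exp(-5L)$, one of the first $R$ proposals with tails outside $Z$ is clear and archiving.
\end{lemma}

\begin{proof}
If $v$ is outside a ball of radius $j<K$, then at most one neighbor of $v$ is within distance $j+1$ of the center. Otherwise there would be a cycle of length at most $2j+4\le2K+2$. So at most $2RK$ cells with a given tail $v\notin Z$ have their heads in $Z^+$.

Condition on the ranked list of costs and tails. The nodes of a group are exchangeable, so its proposals are assigned to its nodes uniformly at random. Reveal the nodes of the first $R$ proposals in order. Each has to avoid at most $2RK+2R=\bO(L^2)$ of at least $L^3$ cells, so it is clear with conditional probability at least $1/2$. By Lemma~\ref{lemArchive}, the failure probability is at most $(1-\delta/2)^R$.
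\end{proof}

Divide time into blocks of $m=\lceil L/q\rceil+\lceil R/q\rceil+2=\bO(L/q)$ generations. A block is \emph{lucky} if all its top proposals are archiving. By Lemmas~\ref{lemArchive}, \ref{lemZoom}, \ref{lemLeads}, and~\ref{lemClear} and a union bound, the following hold with high probability in the first $2^L$ generations.
\begin{enumerate}[label=(G\arabic*)]
\item The conclusions of Lemma~\ref{lemLeads} hold.
\item Any $R$ consecutive records include one whose top proposal is archiving. The same holds for major records.
\item In every generation, every cell makes the proposals of Lemma~\ref{lemZoom}.
\item Any $5L\delta^{-m}$ consecutive blocks include a lucky one.
\item Lemma~\ref{lemClear} succeeds in every generation for the empty family, and for the family maintained in the proof of Lemma~\ref{lemShelter}.
\end{enumerate}
In the next two lemmas we assume these events. We consider only generations $t\le2^L$ before level $n$ is reached.

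A record with an archiving top proposal makes the lag zero. By (G1) and (G2), the lag is therefore always at most $10LR$. Every parent in generation $t$ has position at least $\pi_{\max(0,t-1-D)}$. Hence
\begin{equation}\label{eqSlack}
\text{every archive has slack at least }-10L(R+D+1)\ge-L^3.
\end{equation}
Suppose now that a group holds an archive $x$ of slack at most $3$. It has at least $R$ cells, so (G3) and \eqref{eqSlack} give the following.
\begin{equation}\label{eqGain}
\text{The group makes $R$ proposals with reach of level at least $\ell(\pi(x))+q$.}
\end{equation}

\begin{lemma}\label{lemShelter}
Let $t$ be a renewal and $1\le j\le K$. If there is no renewal strictly between $t$ and $t+j$, then $\ell(b_{t+j})\ge\ell(b_t)+jq$. If none of $t+1,\dots,t+K$ is a renewal, then $\lambda_t+\dots+\lambda_{t+K-1}>Kq/2$.
\end{lemma}

\begin{proof}
After generation $t+i$, for $0\le i<j$, we maintain an archive $x_i$ and at most $2R(i+1)$ balls of radius at most $i$, with union $Z$, such that:
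\begin{itemize}
\item $x_i$ has slack at most $0$ and level at least $\ell(b_t)+iq$;
\item some group outside $Z$ holds $x_i$, and no group outside $Z$ is fitter.
\end{itemize}

Given these data for $i$, consider the next generation. By \eqref{eqGain}, the first $R$ proposals with tails outside $Z$ have reach of level at least $\ell(\pi(x_i))+q$. This gives the stated bound on $b_{t+i+1}$. Let $x_{i+1}$ be the archive of the first of them that is clear and archiving. Its parent is no fitter than $x_i$, and its gap is at most half that of $x_i$. So its slack is at most $0$.

Increase all radii by one. Then add balls of radius zero at the heads and tails of the higher-ranked proposals with tails outside $Z$. A group outside the new union hears only nodes of groups outside $Z$, and it hears none of those higher-ranked proposals. So it holds nothing fitter than $x_{i+1}$. The head of the clear proposal is such a group, and it adopts $x_{i+1}$ by Lemma~\ref{lemArchive}.

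The same argument produces $x_0$ from the empty family in generation $t$. There, all parents have position at most $\varphi_{t-1}$, and the first $R$ reaches have at most half the gap of $\varphi_{t-1}$.

For the second assertion, a generation $s$ that is not a renewal raises the level of the frontier by at most $\lambda_s+1$. Since $\ell(b_t)=\ell(\varphi_t)-\lambda_t$, we get
\[
\ell(\varphi_t)-\lambda_t+Kq\le\ell(b_{t+K})<\ell(\varphi_{t+K-1})+1\le\ell(\varphi_t)+K+\sum_{i=1}^{K-1}\lambda_{t+i}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemRecover}
A stretch of generations without a renewal has length less than some $W=\bO(L^3m\delta^{-m})$.
\end{lemma}

\begin{proof}
A major record with an archiving top proposal leaves an archive of slack at most $0$ at the frontier. By \eqref{eqGain}, the next generation is a renewal. So, by (G2), the stretch contains at most $R$ major records. They cut it into at most $R+1$ pieces.

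Consider a lucky block in the stretch. By Note~\ref{noteRun}, after at most $\lceil L/q\rceil+1$ generations a fittest group holds an archive of slack at most $3$. By \eqref{eqGain}, each later generation of the block raises $\ell(\pi_t)$ by at least $q$ and preserves this property. A record before the last generation would make the lag zero for the rest of the block, and the last generation would then be a renewal. So the frontier does not move before the last generation. It follows that the block starts with lag at least $R$ and reduces the lag by at least $R$.

Within a piece, each record raises the lag by less than $1$. After the first record of the piece with an archiving top proposal, the lag stays below $R$ by (G2), so no lucky block fits there. Before that record, or throughout if there is none, the lag starts at most $10LR$ and increases by less than $R$ in total. So a piece contains $\bO(L)$ lucky blocks, and the stretch contains $\bO(L^2)$. Now apply (G4).
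\end{proof}

\subsection{Theorem}

\begin{theorem}[Optimal speed on a small-diameter network]\label{thmPartial}
Let $(\lg n)^{1/3}\lg\lg n\le\lg N\le\lg n$. The static network $\mathfrak N(n,N)$ has at most $N$ nodes and diameter $o(\lg N)$. With one communication round per generation, with high probability,
\[
T(n)=(1+o(1))\,\frac n{\lg N}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thmLimit}. For the upper bound, assume (G1)--(G5). Let $t^*\le2^L$ be the largest index with $\ell(\pi_{t^*})<n$. The renewals cut $[0,t^*]$ into intervals, each of length at most $W$.

Along the renewals, $\ell(b_t)$ increases. It stays below $n$, because the archive $x_0$ in Lemma~\ref{lemShelter} has position at least $b_t$. By that lemma, the intervals between renewals of length at most $K$ have total length at most $n/q$. By the same lemma and (G1), there are at most $2^{L-Kq/10}$ longer ones. Adding the first and last intervals,
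\[
t^*\le\frac nq+W\big(2+2^{L-Kq/10}\big).
\]
Here $\lg W=\bO(L/q+\lg L)$, which is $o(L)$ and, by \eqref{eqKq}, also $o(Kq)$. So $t^*\le(1+o(1))n/\lg N<2^L$, and level $n$ is reached in generation $t^*+1$.
\end{proof}

\subsection{Corollary}

\begin{corollary}[Superpolynomial synergy]\label{corSynergy}
Let $N=N(n)$ satisfy $\lg N\ge(\lg n)^{1/3}\lg\lg n$ and $\lg N=o(\sqrt{\lg n})$, and fix $k\ge1$. With high probability, every node of $\mathfrak N(n,N)$ has fitness at least $BB(n)$ after $(1+o(1))n/\lg N$ generations. In contrast, with high probability an isolated node still has fitness below $BB(\lceil n/N^k\rceil)$ after $N^kn$ generations. So do the nodes of the same network under complete diffusion.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thmPartial}, allowing $D$ more generations. Put $n'=\lceil n/N^k\rceil=n^{1-o(1)}$. For complete diffusion on at most $N$ nodes, including a single node, Theorem~\ref{thmComplete} gives $T(n')\ge n'2^{c\sqrt{\lg n}}>N^kn$.
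\end{proof}

\section{Related Work and Future Research}\label{secRelated}

The one-round game of \cite{AWZ} was extended to contagion dynamics in \cite{AWZ2}. In \cite{ADWDZ}, small-diameter networks solve the halting problem for programs of length logarithmic in $N$, and a measure of synergy compares a networked node with an isolated one. Corollary~\ref{corSynergy} makes a more demanding comparison, because the isolated node receives far more mutations than the entire network.

Chaitin \cite{Chaitin} showed that a single organism reaches $BB(n)$ within $n^2(\lg n)^{\bO(1)}$ random mutations, and within $\bO(n)$ intelligently chosen ones. The idea of advancing lower bounds on $\Omega$ is his. His model is studied further in \cite{HHZ,HKZ}. Abrah\~ao and Zenil \cite{AZ} present an evolutionary model and a network model as two variants of emergence. The iterated game contains both mechanisms, and our theorems quantify how nodes can be exchanged for generations.

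Dietzfelbinger, Rowe, Wegener, and Woelfel \cite{DRWW} proved a tight quadratic bound for blind search with a fixed distribution of steps. Their result does not apply here, since a mutation can read the organism. Archives resemble the self-adaptation of step sizes in evolution strategies \cite{BS}. Treating $\Omega$ as an unpredictable stopping point of its approximation is a familiar technique \cite{KS,BiS}.

That partial connectivity can help collective search is known from simulations \cite{LF} and experiments \cite{DB}. The closest rigorous result we know is due to L\"assig and Sudholt \cite{LS}. They construct a fitness function on which an island model with migration beats both a single population and isolated islands. In our setting, the fitness function and the mutation law are given in advance, and there are no local optima. What partial diffusion preserves is knowledge of the scale at which to mutate.

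Several questions remain. We do not know whether polylogarithmically many nodes can attain the speed limit. Theorem~\ref{thmPartial} concerns one construction, which depends on $n$, and it does not characterize the optimal topologies. For complete diffusion, we have matching bounds only when $\lg N\ge\sqrt{\lg n}$. Finally, as in \cite{AWZ,Chaitin}, the model needs a halting oracle, and a resource-bounded version would be of interest.

\section{Conclusion}\label{secConclusion}

We have iterated the Busy Beaver imitation game and determined its optimal speed for $(\lg n)^{1/3}\lg\lg n\le\lg N\le\lg n$. The speed is $(1+o(1))\lg N$ bits per generation, and a static small-diameter network attains it. Complete diffusion needs $n2^{\Theta(\sqrt{\lg n})}$ mutations even at its best population size. In the lower part of our range, a network with limited communication therefore outperforms both an isolated node and complete diffusion by more than any polynomial in its size.

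\end{document}
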